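# Error accumulation in masked diffusion with an imperfect score: a computational–statistical gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model generates a sample by chaining many learned steps, whose errors can add up. For Gaussian diffusion, Giapitzakis, Moitra, Risteski and Rohatgi showed that $\varepsilon$-accurate scores determine a target with bounded Poincaré constant up to total variation $O(\varepsilon)$, whereas their guarantee for the sampler has an extra term that grows with the horizon. They asked whether this difference reflects a computational barrier, and whether their theory extends to general Markov chains.

We prove that such a barrier exists for *masked* diffusion. Consider targets on $n$ tokens with bounded Poincaré constant. We show that $\varepsilon$-accurate scores again determine the target up to $O(\varepsilon)$. Yet every algorithm making polynomially many score queries has error $\Omega(\min\{1,\varepsilon^2\log\log n\})$, even over a binary alphabet. In particular, the optimal error can tend to $0$ while the error of every efficient algorithm tends to $1$. For tokens of $n^{\Omega(1)}$ bits, the optimal error of query-efficient algorithms is $\Theta(\min\{1,\varepsilon+\varepsilon^2\log n\})$, and the standard sampler attains it.

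Our upper bounds follow from two general theorems on Markov chains with average-case transition errors. Our lower bound hides quotients of high-dimensional expanders in the score.

## 1 Introduction

Generative models are trained one step at a time and then run for many steps. When the resulting errors accumulate, there are two possible explanations. The model may not contain enough information about the data. Or it may contain the information, and the sampler may fail to extract it. Inference-time methods such as correctors, remasking and particle methods address the second possibility by spending more computation on the same model. This paper shows that the information can be present and still be out of reach of every efficient method.

### 1.1 Background and main questions

Suppose the learned score has squared error at most $\varepsilon^2$ at every noise level. Comparing the true and learned path laws over a horizon $T$ gives total variation error $O(\varepsilon\sqrt T)$ [CCL+23]. Giapitzakis, Moitra, Risteski and Rohatgi [GMRR26] improved this for Gaussian diffusion when the target has Poincaré constant at most $K$. Apart from initialization error, their bound is
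$$O\big(\varepsilon\sqrt{1+\log K}+\varepsilon^2T\big).\tag{1.1}$$
They also showed that an inefficient algorithm can remove the second term. Since $T$ must grow with the dimension, this term decides whether a fixed score accuracy suffices in all dimensions. Their work raises two questions.

**Question I.** Can the term $\varepsilon^2T$ be removed efficiently, or is there a computational–statistical gap?

**Question II.** Do these bounds have analogues for general Markov chains?

We answer Question II, and we answer Question I for masked diffusion, the standard diffusion model for sequences of tokens [AJH+21, LME24]. Question I for Gaussian noise, as originally posed, is not settled here.

### 1.2 Our contributions

Let $p$ be a distribution on $[q]^n$. The forward process masks each token at rate $1$, so the horizon is about $\log n$. We assume that the score entropy loss is at most $\varepsilon^2$ at every time, and that $p$ satisfies the Poincaré inequality for Glauber dynamics with constant $K$. Section 2 gives the definitions. First, the picture of [GMRR26] carries over.

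**Theorem 1.1** (Informal; see Theorem B.1 and Proposition F.1). *The standard sampler makes $n$ queries and has error $O(\varepsilon\sqrt{1+\log K}+\varepsilon^2\log n)$. With unlimited queries and $K\le n$, the optimal error is $\Theta(\min\{1,\varepsilon\sqrt{1+\log K}\})$.*

Our main result is that no efficient algorithm attains the second bound.

**Theorem 1.2** (Informal; see Theorem E.1). *Let $L=\min\{n,\log(nq)\}$. Every algorithm making at most $(nq)^{L^{1/11}}$ score queries has total variation error at least*
$$1-L^{-c\varepsilon^2}$$
*on some target with $K\le6$, where $c>0$ is a universal constant.*

The algorithm may be adaptive and randomized, may query arbitrary inputs, and may compute without limit between queries. For a concrete case, take $q=2$ and $\varepsilon=(\log\log n)^{-1/4}$. The scores then determine $p$ up to error $o(1)$, while every polynomial-time sampler has worst-case error $1-o(1)$.

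When tokens are long, the upper and lower bounds meet.

**Corollary 1.3.** *Fix $a>0$, and let $q\ge2^{n^a}$ and $6\le K\le n$. For every query budget between $n$ and $(nq)^{L^{1/11}}$, the optimal worst-case error is*
$$\Theta_a\Big(\min\big\{1,\ \varepsilon\sqrt{\log K}+\varepsilon^2\log n\big\}\Big).$$

In this regime both terms of (1.1) are necessary, the first for statistical reasons and the second for computational ones. Exponentially many additional queries improve on the standard sampler by at most a constant factor.

**General Markov chains.** The upper bounds in Theorem 1.1 come from a more general analysis. Say that a step of a Markov chain has *gap* $\gamma$ if it contracts variances by a factor $1-\gamma$.

**Theorem 1.4** (Informal; see Theorem A.1). *Suppose each of $T$ steps has gap $\gamma$ and is learned with average KL error at most $\varepsilon^2$. Then the learned chain has final error at most $2\varepsilon/\sqrt\gamma+\varepsilon^2T$. If the time-reversed kernels are known, the learned kernels determine the final law up to $6\varepsilon/\sqrt\gamma$.*

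Neither reversibility nor time-homogeneity is needed.

### 1.3 Related work

**Error propagation.** The closest work is [GMRR26]. We adapt four of its ideas: a logarithmic change of measure, the variance of posterior statistics as a potential, a continuity argument for identification, and products of instances at different time scales. Analyses of masked diffusion typically pay for the score error integrated over time, as in [LHL+25]. Kan et al. [KLZ+26] use adjoint equations to remove the dependence on vocabulary size. Classical perturbation bounds for Markov chains, such as [Mit05], assume that every row of the kernel is accurate.

**Lower bounds.** Xun and Price [XP26] and Chen and Wang [CW26] prove query lower bounds for Gaussian and masked diffusion using the sharp decoding threshold of a random code. We also use such a threshold. Their bounds are at most linear in the dimension and concern acceleration, whereas ours is superpolynomial and concerns accuracy. Negative results for an inexact score at a single noise level appear in [CCSW26, GTYZ26]. Rohatgi et al. [RBH+25] study computational barriers to avoiding error amplification during *training*.

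**High-dimensional expanders.** Our instance uses the coset complexes of Kaufman and Oppenheim [KO18]; see also [HS19]. We include a short proof of the spectral gap we need. It combines the subspace angle estimate of [EJ10] with the squaring argument of [Kna88, FNW92]. Hiding a quotient behind random names is in the spirit of black-box groups [BS84] and Simon's problem [Sim97]. The additional difficulty here is that a single score query searches the entire complex.

### 1.4 Outline

Section 2 sets up the model. Sections 3 and 4 explain the upper and lower bounds, and Section 5 concludes. Appendices A and B prove the upper bounds. Appendix C constructs the hard instance, Appendix D proves its hardness, and Appendix E extends it to all alphabets. Appendix F proves the information-theoretic lower bound.

## 2 Preliminaries

Throughout, $n,q\ge2$, $K\ge1$ and $0<\varepsilon\le1$. Logarithms are natural, and $\lesssim$ hides a universal constant.

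### 2.1 Setting: masking and the learned reverse process

Let $X\sim p$, and let $u_1,\dots,u_n$ be independent and uniform on $[0,1]$. At time $t$, write $\tau=e^{-t}$, and let $Y_t$ be the restriction of $X$ to $\{i:u_i\le\tau\}$. Thus $Y_0=X$, and $Y_\infty$ is fully masked.

Write $p_i(\cdot\mid x_S)$ for the law of $X_i$ given $X_S=x_S$. A *denoiser* $\hat p$ specifies a distribution $\hat p_i(\cdot\mid x_S)$ for every partial assignment $x_S$ and every $i\notin S$. A *query* submits $x_S$ and receives all these distributions. The error at time $t$ is
$$\mathrm{Err}_t=\tau\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(p_i(\cdot\mid X_S)\,\|\,\hat p_i(\cdot\mid X_S)\big),\tag{2.1}$$
where $S$ contains each element of $[n]\setminus\{i\}$ independently with probability $\tau$. This is the score entropy loss [LME24] of the score $\hat p/(e^t-1)$.

The *standard sampler* visits the positions in increasing order of $u_i$ and fills each one using $\hat p$. Let $\ell_j$ be the expected KL error at the $j$-th position visited, when the earlier tokens are drawn from $p$. Conditioning on $|S|$ in (2.1) gives
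$$\mathrm{Err}_t=\sum_{j=1}^n b_{n,j}(\tau)\,\ell_j,\qquad b_{n,j}(\tau)=j\binom nj\tau^j(1-\tau)^{n-j}\le n.\tag{2.2}$$

### 2.2 Functional inequalities

**Definition 2.1.** The *Poincaré constant* $C_P(p)$ is the least $K$ such that, for every $f$,
$$\operatorname{Var}f(X)\le K\sum_i\mathbb E\operatorname{Var}\big(f(X)\mid X_{-i}\big).$$
A pair $(p,\hat p)$ is a *$(K,\varepsilon)$-instance* if $C_P(p)\le K$ and $\sup_{t\ge0}\mathrm{Err}_t\le\varepsilon^2$. The *error* of an algorithm is the total variation distance between its output law and $p$.

If $p$ is a product over blocks, then by the Efron–Stein inequality $C_P(p)$ is at most the largest constant of a block. If the denoiser also acts blockwise, then $\mathrm{Err}_t$ is additive over blocks.

The squared *maximal correlation* of two random variables is
$$\rho^2(A,B)=\sup_f\frac{\operatorname{Var}\mathbb E[f(A)\mid B]}{\operatorname{Var}f(A)},$$
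with value $0$ if $A$ is constant. It is symmetric in $A$ and $B$, because the two conditional expectation operators are adjoint.

## 3 Technical overview I: stability and identification

Fix a bounded statistic of the final state, and let $V_j$ be the variance of its conditional expectation after $j$ steps. A KL error $e_j$ at step $j$ changes the mean of the statistic by at most
$$2\sqrt{e_j(V_j-V_{j-1})}+e_j.$$
Variance contraction makes the first terms summable independently of the horizon. The second terms account for mass that leaks into regions where the learned chain is unconstrained, and they add up.

For identification, suppose two targets fit the same learned kernels. The posterior probability of the first target then changes little during a step. By variance contraction, it is nearly constant under each target. So at each step the two laws are either very close or nearly disjoint. They start equal, and no single step can take them from one alternative to the other.

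## 4 Technical overview II: the query lower bound

**One scale.** Suppose the denoiser describes a mixture of the target and a spurious component of weight $\delta$. An unbounded algorithm can find the two connected components and discard the smaller one. We arrange that an efficient algorithm cannot tell which component a sample belongs to.

The target comes from a large group $G$, and the spurious component from a quotient $Z\backslash G$ with $|Z|\approx1/\delta$. The two look the same locally. An element $\omega$ is encoded by $m$ tokens, which are random hashes of its orbits $\omega H_1,\dots,\omega H_m$ under small subgroups.

We choose $|G|\approx q^{k+1/2}$ with $k\ll m$. Then $k$ tokens look uniform, while $k+1$ tokens locate $\omega$ up to a small neighborhood. Despite this redundancy, the complex is a high-dimensional expander, so the Poincaré constant is at most $2$. Essentially all the score error occurs at token $k+1$, where the component is chosen.

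**Many scales.** We use one independent block for each length $m$ between $12k$ and $N\approx k^2$, with $\delta\approx\varepsilon^2/m$. Blocks of different lengths reveal their $(k+1)$-th token at different times, so the score error is at most $\varepsilon^2$ at every time. Their spurious weights nevertheless sum to $\Omega(\varepsilon^2\log N)$.

**Global queries.** A query on $k$ tokens depends on every element whose hashes agree with them, including those the algorithm has never seen. We therefore cannot argue as if the algorithm only walked along edges.

Instead we use a switching argument. We enclose everything the algorithm has found in a small set, and move the piece containing its output from $G$ to a random place in $Z\backslash G$. The Lovász local lemma shows that the queries' negative information is almost unaffected by this move. Hence each block's output is spurious with probability $\Omega(\delta)$ relative to its probability of being correct, even jointly with success in the other blocks.

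## 5 Conclusion

In masked diffusion, error accumulation can be a purely computational phenomenon. For long tokens, we have determined how much of it an efficient algorithm must accept.

Two questions remain. For bounded alphabets, the coefficient of $\varepsilon^2$ lies between $\log\log n$ and $\log n$, and we do not know its order. For Gaussian noise, our construction does not apply: it relies on an unmasked token showing all of its bits while most other tokens show none.

## Appendix A. Stability of generic Markov chains

**Setting for this section.** Let $X_0,\dots,X_T$ be a Markov chain on finite sets, with kernels $P_j$ and marginals $\mu_j$. Let $\hat\mu_T$ be obtained from $\mu_0$ by applying learned kernels $\hat P_1,\dots,\hat P_T$. Set
$$e_j=\mathbb E\,\mathrm{KL}\big(P_j(X_{j-1},\cdot)\,\|\,\hat P_j(X_{j-1},\cdot)\big),$$
assumed finite. Step $j$ has *gap* $\gamma\in(0,1]$ if $\rho^2(X_j,X_{j-1})\le1-\gamma$.

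**Theorem A.1.** *Suppose every step has gap $\gamma$ and $e_j\le\varepsilon^2$.*

*(a) $\mathrm{TV}(\mu_T,\hat\mu_T)\le2\varepsilon/\sqrt\gamma+\varepsilon^2T$.*

*(b) Let a second chain, with marginals $\nu_j$, satisfy the same hypotheses for the same $\hat P_j$. Suppose $\nu_0=\mu_0$ and the two chains have common time-reversed kernels. Then $\mathrm{TV}(\mu_T,\nu_T)\le6\varepsilon/\sqrt\gamma$.*

**Lemma A.2.** *For $f$ with values in $[0,1]$, let $f_j=\mathbb E[f(X_T)\mid X_j]$ and $V_j=\operatorname{Var}f_j$. Then*
$$|\mathbb E_{\mu_T}f-\mathbb E_{\hat\mu_T}f|\le\sum_{j=1}^T\Big(2\sqrt{e_j(V_j-V_{j-1})}+e_j\Big).$$

*Proof.* Let $L_j=(\hat P_j/P_j)(X_{j-1},X_j)$. We have $\mathbb E_{\hat\mu_T}f\ge\mathbb E[f(X_T)\prod_jL_j]$. The inequality $1-x\le-\log x$ and the Markov property give
$$\mathbb E_{\mu_T}f-\mathbb E_{\hat\mu_T}f\le\sum_j\mathbb E[-f_j\log L_j].$$
Write $-\log L_j=2s_j+r_j$, where $s_j=1-\sqrt{L_j}$ and $r_j\ge0$. Since $\mathbb E[L_j\mid X_{j-1}]\le1$, we have $\mathbb E[s_j\mid X_{j-1}]\ge0$ and $\mathbb Es_j^2\le2\mathbb Es_j\le e_j$. Therefore
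$$\mathbb E[-f_j\log L_j]\le2\mathbb E[(f_j-f_{j-1})s_j]+\mathbb E[2f_{j-1}s_j+r_j]\le2\sqrt{(V_j-V_{j-1})e_j}+e_j.$$
Replacing $f$ by $1-f$ gives the other sign. ∎

**Lemma A.3.** *In the setting of Theorem A.1(b), let $\Delta_j=\sum_x\frac{(\mu_j(x)-\nu_j(x))^2}{\mu_j(x)+\nu_j(x)}$. Then*
$$\gamma\,\Delta_j(1-\Delta_j/2)\le\Delta_j-\Delta_{j-1}\le8\varepsilon^2.$$

*Proof.* Let $A(x,y)$ and $B(x,y)$ be the two joint laws at times $j-1,j$. Set
$$\phi=\frac{\mu_{j-1}-\nu_{j-1}}{\mu_{j-1}+\nu_{j-1}},\qquad\psi=\frac{\mu_j-\nu_j}{\mu_j+\nu_j}.$$
The reversed kernels agree, so $(A-B)/(A+B)=\psi(y)$ wherever $A+B>0$. Thus $\phi(x)$ is the conditional mean of $\psi(y)$ under $(A+B)/2$, and
$$\Delta_j-\Delta_{j-1}=\sum_{x,y}(A+B)\big(\psi(y)-\phi(x)\big)^2.\tag{A.1}$$
By the gap assumption, this is at least $\gamma(\operatorname{Var}_{\mu_j}\psi+\operatorname{Var}_{\nu_j}\psi)$. The two means of $\psi$ are $\pm\Delta_j/2$, and its two second moments sum to $\Delta_j$. This proves the first inequality.

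For the second, let $\hat A=\mu_{j-1}(x)\hat P_j(x,y)$ and $\hat B=\nu_{j-1}(x)\hat P_j(x,y)$. Let $\alpha$ and $\beta$ be the polar angles of $(\sqrt A,\sqrt B)$ and $(\sqrt{\mu_{j-1}(x)},\sqrt{\nu_{j-1}(x)})$. Then
$$|\psi-\phi|=|\cos2\alpha-\cos2\beta|\le2|\sin(\alpha-\beta)|.$$
The point $(\sqrt{\hat A},\sqrt{\hat B})$ lies on the line of angle $\beta$, so
$$(A+B)\sin^2(\alpha-\beta)\le\big(\sqrt A-\sqrt{\hat A}\big)^2+\big(\sqrt B-\sqrt{\hat B}\big)^2.$$
Sum over $x,y$, and use $\sum(\sqrt A-\sqrt{\hat A})^2\le\mathrm{KL}(A\|\hat A)\le\varepsilon^2$ and its analogue for $B$. ∎

*Proof of Theorem A.1.* (a) The gap gives $V_j-V_{j-1}\ge\gamma V_j$. Hence
$$\sqrt{V_j-V_{j-1}}\le\frac2{\sqrt\gamma}\big(\sqrt{V_j}-\sqrt{V_{j-1}}\big).$$
Substitute into Lemma A.2 and use $V_T\le1/4$.

(b) We may assume $\varepsilon^2/\gamma\le1/32$. We show by induction that $\Delta_j\le16\varepsilon^2/\gamma$, starting from $\Delta_0=0$. If this holds at $j-1$, then Lemma A.3 first gives $\Delta_j\le1$, and then $\gamma\Delta_j/2\le8\varepsilon^2$. Finally, $\mathrm{TV}(\mu_T,\nu_T)\le\sqrt{\Delta_T/2}$ by Cauchy–Schwarz. ∎

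## Appendix B. Upper bounds for masked diffusion

**Theorem B.1.** *On every $(K,\varepsilon)$-instance, the standard sampler has error $O(\varepsilon\sqrt{1+\log K}+\varepsilon^2\log n)$. An algorithm with unlimited queries achieves error $O(\varepsilon\sqrt{1+\log K})$.*

**Lemma B.2.** *If $C_P(p)\le K$, then $\rho^2(Y_t,X)\le Ke^{-t}$ and $\rho^2(Y_{t+1},Y_t)\le(1+Ke^{-t})/e$.*

*Proof.* Fix $\phi$ and let $g(x)=\mathbb E[\phi(Y_t)\mid X=x]$. We may assume $\tau<1$. Let $\delta_i(x)$ be the difference between the values of this expectation conditional on $i$ being visible and on $i$ being masked. Then $g-\tau\delta_i$ does not depend on $x_i$. By Bessel's inequality,
$$\tau(1-\tau)\sum_i\delta_i(x)^2\le\operatorname{Var}(\phi(Y_t)\mid X=x).$$
Consequently,
$$\operatorname{Var}g\le K\tau^2\sum_i\mathbb E\delta_i^2\le\frac{K\tau}{1-\tau}\big(\operatorname{Var}\phi-\operatorname{Var}g\big).$$
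Since $K\ge1$, this gives the first claim.

For the second, condition on $X$. The pairs of visibility indicators at times $t$ and $t+1$ are independent across positions, and each pair has squared correlation at most $1/e$. Expanding $\phi(Y_{t+1})$ in the product basis shows
$$\operatorname{Var}\big(\mathbb E[\phi(Y_{t+1})\mid Y_t]\,\big|\,X\big)\le e^{-1}\operatorname{Var}\big(\phi(Y_{t+1})\mid X\big).$$
Apply the law of total variance and the first claim at time $t+1$. ∎

*Proof of Theorem B.1.* For an integer $T\ge\log n$, consider the chain $Y_\infty,Y_T,Y_{T-1},\dots,Y_0$, with learned kernels given by the standard sampler. By the chain rule and data processing, the step from $t'$ to $t$ has average KL error at most $\int_t^{t'}\mathrm{Err}_s\,ds$.

Each unit step therefore has error at most $\varepsilon^2$. For $\tau\le1/n$ we have $b_{n,j}(\tau)\le en\tau\,b_{n,j}(1/n)$. So by (2.2), the first step has error at most $3\varepsilon^2$.

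Let $a=\lceil\log K\rceil$. For the sampler, take $T=\lceil\log n\rceil$ and apply Lemma A.2. By Lemma B.2, the posterior variance at time $t$ is at most $\min\{1,Ke^{-t}\}$. The steps ending at times $t\ge a$ thus contribute $O(1)$ to $\sum_j\sqrt{V_j-V_{j-1}}$. The remaining steps contribute at most $\sqrt a$, by Cauchy–Schwarz. This proves the first claim.

The unlimited algorithm reads all of $\hat p$ and samples from any $p'$ for which $(p',\hat p)$ is a $(K,\varepsilon)$-instance. Take $T\ge\max\{a,\log n\}$. Down to time $a$, every step of either chain has gap $1/4$. By Theorem A.1(b), the two laws at time $a$ are within $21\varepsilon$. Comparing both chains with the learned one over the last $a$ steps, Pinsker's inequality gives $\mathrm{TV}(p,p')\le21\varepsilon+\varepsilon\sqrt{2a}$. ∎

## Appendix C. The hard instance

**Parameters.** In Appendices C and D, $N$ is sufficiently large and
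$$q\ge e^{N^4},\qquad\frac1N\le\varepsilon\le1,\qquad k=\lfloor\sqrt N\rfloor,\qquad D=Ne^{2N^3}.$$
The notation $o(1)$ refers to $N\to\infty$, uniformly in $q$ and $\varepsilon$. In particular, $D$ and $2^N$ are $q^{o(1)}$.

### C.1 Construction

There is one block of each length $m\in\{12k,\dots,N\}$, so the total length is at most $N^2$. Fix $m$.

**The group.** Let $F=\mathbb F_{17}(\theta)$ be the largest finite field of characteristic $17$ for which $G=\mathrm{SL}_m(F)$ has $|G|\le q^{k+1/2}$. Since $\frac12|F|^{m^2-1}\le|G|\le|F|^{m^2-1}$, we have
$$|G|=q^{k+1/2-o(1)},\qquad|F|\ge e^{N^2}.$$
Let $E_{ab}$ denote the matrix units, with indices modulo $m$. Following [KO18], set
$$U_i=\{I+(a+b\theta)E_{i,i+1}:a,b\in\mathbb F_{17}\},\qquad H_i=\langle U_j:j\ne i\rangle.$$
After a cyclic reordering of indices, every element of $H_i$ is upper unitriangular, and its $(a,b)$ entry is a polynomial in $\theta$ of degree at most $b-a$. Hence $|H_i|\le17^{m^3/2}\le e^{2N^3}$.

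**The quotient.** Let $z=z_m$ be the power of $17$ in $[2m/\varepsilon^2,34m/\varepsilon^2)$. Choose an additive subgroup $F_0\subseteq F$ of size $z$. With $r=\lfloor m/2\rfloor$, define the subgroup
$$Z=\Big\{I+a\sum_{i=1}^rE_{i,r+i}:a\in F_0\Big\}.$$
Conjugating a nonidentity element of $Z$ by the matrices $\operatorname{diag}(M,I)$, for $M\in\mathrm{SL}_r(F)$, gives distinct matrices. Since $|\mathrm{SL}_r(F)|\ge|G|^{1/5}$,
$$\text{every nonidentity element of $Z$ has at least $q^{k/5}$ conjugates.}\tag{C.1}$$

**The complex.** The group $G$ acts on the right on $\Omega=G\sqcup(Z\backslash G)$. Call the elements of $\Omega$ *faces*. The *vertices* of a face $\omega$ are $v_i(\omega)=(i,\omega H_i)$ for $i\in[m]$.

Two faces are *adjacent* if they share a vertex, and distances refer to this graph. Each face is adjacent to at most $D$ faces, counting itself.

**The target and denoiser.** Give each vertex $v$ an independent uniform label $h(v)\in[q]$. The *word* of a face is $w(\omega)=(h(v_i(\omega)))_{i\in[m]}$. Let $p^m$ be the law of $w(\omega)$ for uniform $\omega\in G$, and let $\bar p^m$ be its law for uniform $\omega\in\Omega$.

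If fewer than $k$ tokens of the block are visible, the denoiser returns uniform distributions. Otherwise it returns the conditional marginals of $\bar p^m$, or uniform distributions if these are undefined.

Different blocks use independent labels. The target is $p=\bigotimes_mp^m$, and $\hat p$ acts blockwise.

### C.2 The Poincaré constant

**Lemma C.1.** *For every labeling, $C_P(p)\le2$.*

*Proof.* It suffices to treat one block.

*The $U_i$ generate $G$.* For $a\ne b$, let $A_{ab}$ be the additive group of those $c\in F$ for which $I+cE_{ab}$ is generated. Commutators give $A_{ab}A_{bc}\subseteq A_{ac}$ for distinct indices $a,b,c$. Following the cycle shows that $1\in A_{ab}$ always. It follows that all the $A_{ab}$ coincide and form a ring containing $\theta$. This ring is $F$, and elementary matrices generate $G$.

*Pairs of subgroups.* Let $G$ act on $L^2(G)$ by right translation. Let $P_i$ be the projection that averages over $U_i$, and put $\bar P_i=I-P_i$. If $j\ne i\pm1$, then $P_i$ and $P_j$ commute. We claim that for $j=i+1$ and $\eta=1/\sqrt{17}$,
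$$(\bar P_i+\bar P_j)^2\succeq(1-\eta)(\bar P_i+\bar P_j).\tag{C.2}$$
The abelian group $\{I+cE_{i,i+2}:c\in F\}$ commutes with $U_i$ and $U_j$. So we may restrict to the eigenspace of one of its characters $\chi$. There, $u=I+aE_{i,i+1}$ and $v=I+bE_{i+1,i+2}$ satisfy $uvu^{-1}=\chi(ab)v$.

Let $U'\le U_j$ consist of those $v$ for which $\chi(ab)=1$ for all $u\in U_i$. If $U'=U_j$, the two projections commute and (C.2) holds. Otherwise $U'$ has index at least $17$. For $v\notin U'$, the identity
$$P_ivP_i=P_iuvu^{-1}P_i=\chi(ab)P_ivP_i$$
forces $P_ivP_i=0$. Thus $\|P_iP_jP_i\|\le1/17$, and $\|P_i+P_j\|\le1+\|P_iP_j\|\le1+\eta$. This again gives (C.2).

*The gap.* Let $\Lambda=\sum_i\bar P_i$. Expanding the square and using (C.2) gives $\Lambda^2\succeq(1-2\eta)\Lambda\succeq\Lambda/2$. The kernel of $\Lambda$ consists of the constants, since the $U_i$ generate $G$. Hence
$$\operatorname{Var}g\le2\sum_i\|g-P_ig\|^2\qquad\text{for all }g\in L^2(G).$$
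Take $g=f\circ w$. Since $U_i\subseteq H_j$ for $j\ne i$, every function of $w_{-i}$ lies in the range of $P_i$. Therefore $\|g-P_ig\|^2\le\mathbb E\operatorname{Var}(f(X)\mid X_{-i})$. ∎

### C.3 The score error

**Lemma C.2.** *With probability at least $1-q^{-1/3}$ over the labels, $\sup_t\mathrm{Err}_t\le\varepsilon^2$.*

*Proof.* Fix a block, drop the superscript $m$, and let $\ell_1,\dots,\ell_m$ be its losses in (2.2).

By the chain rule, $\sum_{j\le k}\ell_j$ is the average over $|S|=k$ of $\mathrm{KL}(p_S\|\mathrm{Unif})$. This divergence is at most $q^k\sum_xp_S(x)^2-1$. Nonadjacent faces have independent words, so
$$\mathbb E_h\sum_{j\le k}\ell_j\le\frac{q^kD}{|G|}=q^{-1/2+o(1)}.$$

Let $\kappa_j$ be the average of $\mathrm{KL}(p_S\|\bar p_S)$ over $|S|=j$. For $j>k$ we have $\ell_j=\kappa_j-\kappa_{j-1}$. Let $a(x_S)$ and $a'(x_S)$ count the faces of $G$ and of $Z\backslash G$ whose words extend $x_S$. When $a\ge1$,
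$$\log\frac{p_S(x_S)}{\bar p_S(x_S)}=\log\Big(1+\frac1z\Big)-\log\Big(1+\frac{a'}a\Big).$$
It follows that $\ell_{k+1}\le1/z$. It also follows that $\kappa_m-\kappa_{k+1}$ is at most the average of $\mathbb E_p\,a'(X_S)$ over $|S|=k+1$. The two components have independent labels, so
$$\mathbb E_h\sum_{j\ge k+2}\ell_j\le|Z\backslash G|\,q^{-k-1}\le q^{-1/2}.$$

Now sum over blocks. By Markov's inequality, with probability at least $1-q^{-1/3}$ all losses with $j\ne k+1$ total at most $\varepsilon^2/(2N)$. They then contribute at most $\varepsilon^2/2$ to every $\mathrm{Err}_t$. The remaining contribution is at most
$$\sum_m\frac{b_{m,k+1}(\tau)}{z_m}\le\frac{\varepsilon^2}2\sum_m\binom{m-1}k\tau^{k+1}(1-\tau)^{m-k-1}\le\frac{\varepsilon^2}2.$$
Indeed, the last summand is the probability that a coin of bias $\tau$ shows its $(k+1)$-th head at toss $m$. ∎

## Appendix D. The query lower bound

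Let $Q=\lfloor q^{k/100}\rfloor$. We allow an algorithm to output a partial assignment. It *succeeds* if this assignment has at least $3k$ tokens in every block and extends to a point of $\operatorname{supp}p$.

**Theorem D.1.** *For every algorithm making fewer than $Q$ queries, some labeling gives a $(2,\varepsilon)$-instance on which its success probability is at most $N^{-\varepsilon^2/400}$.*

**A stronger oracle.** A *pattern* in a block is a pair $(S,x)$ with $|S|=k$ and $x\in[q]^S$. A face *matches* it if $w(\omega)_S=x$. A *pattern query* returns the multiset of words of all matching faces.

A denoiser query can be answered with at most one pattern query per block, using the first $k$ visible tokens. So we let the algorithm make pattern queries. We may assume that it always outputs at least $3k$ tokens per block, and that it finishes by querying the first $k$ of them. It makes at most $Q$ queries in each block.

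A *carrier* is a face whose word extends the output in its block. The output of a block is *real* if it has a carrier and all its carriers lie in $G$. It is *spurious* if it has a carrier and all its carriers lie in $Z\backslash G$.

Until the proof of Theorem D.1, fix one block, the algorithm's random bits, and the labels of all other blocks. Probabilities are over the labels $h$ of this block. Our goal is the following lemma.

**Lemma D.2** (Switching). *For every event $\mathcal E$ determined by the answers to the queries,*
$$\Pr[\mathcal E,\ \text{spurious}]\ge\frac1{2z}\Big(\Pr[\mathcal E,\ \text{real}]-\frac1q\Big).$$

### D.1 Records

Let $\Pi$ be the set of queried patterns. For a set $\mathcal K$ of faces, write $V(\mathcal K)$ for the set of their vertices. Define $\mathcal K$ by starting with all faces that match a pattern in $\Pi$ and closing under this rule:

> $(*)$ Add $\omega$ if, for some $(S,x)\in\Pi$, at least $k/2$ indices $i\in S$ satisfy both $v_i(\omega)\in V(\mathcal K)$ and $h(v_i(\omega))=x_i$.

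The *record* of $h$ is $R(h)=(\Pi,\mathcal K,h|_{V(\mathcal K)})$.

Call a triple $R=(\Pi,\mathcal K,\lambda)$, with $\lambda:V(\mathcal K)\to[q]$, *valid* if two conditions hold:

1. When queries are answered using only the faces of $\mathcal K$, labeled by $\lambda$, the algorithm queries exactly $\Pi$.
2. Closing the faces of $\mathcal K$ that match a pattern in $\Pi$ under $(*)$ gives exactly $\mathcal K$.

Every $R(h)$ is valid. Rule $(*)$ reads only labels of faces already added. Hence, for valid $R$,
$$R(h)=R\iff h\text{ extends }\lambda\text{ and no face outside }\mathcal K\text{ matches a pattern in }\Pi.\tag{D.1}$$

A valid record determines the answers, the output and its carriers. Call it *tame* if $|\mathcal K|\le q^{k/40}$ and the carriers are pairwise adjacent.

**Lemma D.3.** *With probability at least $1-1/q$, the record $R(h)$ is tame.*

*Proof.* We exclude three events.

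First, two nonadjacent faces have words agreeing in $3k$ positions with probability at most $2^N|\Omega|^2q^{-3k}\le q^{-2}$. Outside this event, carriers are pairwise adjacent.

Second, if some pattern has more than $q$ matches, then it has $u=\lceil q^{2/3}\rceil$ pairwise nonadjacent matches. This has probability at most
$$2^Nq^k\big(e|\Omega|q^{-k}/u\big)^u\le q^{-2}.$$

Third, we use the tree-counting argument of [Bec91]. Say that a face *half-matches* a set $\Pi'$ of patterns if it agrees with one of them in at least $k/2$ positions. Suppose some $\Pi'$ with $|\Pi'|\le Q$ has a connected set of more than $10QD$ half-matches.

Within this set, repeatedly choose a face at distance exactly $2$ from the set of faces already chosen. This produces $10Q$ pairwise nonadjacent half-matches that are connected in the square of the adjacency graph. There are at most $|\Omega|(eD^2)^{10Q}$ connected sets of this size in the square, and at most $q^{(k+1)Q}$ choices of $\Pi'$. So the third event has probability at most
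$$q^{(k+1)Q}|\Omega|\big(eD^2Q\,2^kq^{-k/2}\big)^{10Q}\le q^{(k+1)(Q+1)-10kQ/3}\le q^{-2}.$$

Every face of $\mathcal K$ half-matches $\Pi$ and is connected within $\mathcal K$ to a match. Outside the three events, therefore, $|\mathcal K|\le Qq\cdot10QD\le q^{k/40}$. ∎

### D.2 The probability of a record

We use the following form of the local lemma [HSS11, Theorem 1.1]. Consider a finite family of events determined by independent variables, and let $0<x<1$. Suppose each event shares variables with at most $d$ others and has probability at most $x(1-x)^d$. Then the event $\mathcal N$ that none of them occurs has positive probability. Moreover, if an event $B$ shares variables with at most $d$ members of the family, then
$$\Pr[B\mid\mathcal N]\le(1-x)^{-d}\Pr[B].$$

Let $P_0(\Pi)$ be the probability that no face of $\Omega$ matches a pattern in $\Pi$. The next lemma says that the probability of a record barely depends on where its faces lie.

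**Lemma D.4.** *For every tame valid record $R=(\Pi,\mathcal K,\lambda)$,*
$$1-\frac1q\le\frac{\Pr[R(h)=R]}{q^{-|V(\mathcal K)|}P_0(\Pi)}\le\Big(1-\frac1q\Big)^{-1}.$$

*Proof.* Take the family of events "$\omega$ matches $\pi$", where $\pi\in\Pi$ and $\omega$ has no vertex in $V(\mathcal K)$. The local lemma applies with $x=2q^{-k}$ and $d=DQ$, and $(1-x)^{-d}\le2$. The event $\mathcal N$ is independent of the labels on $V(\mathcal K)$.

At most $D|\mathcal K|Q$ pairs $(\omega,\pi)$ are left out of the family. Given $\mathcal N$, each is a match with probability at most $2q^{-k}$. Hence $P_0(\Pi)/\Pr[\mathcal N]\in[1-1/q,1]$.

Now condition also on $h$ extending $\lambda$, and consider a left-out pair with $\omega\notin\mathcal K$. Either a fixed label rules out the match, or, by closure under $(*)$, a match prescribes more than $k/2$ unfixed labels. Its conditional probability is thus at most $2q^{-k/2}$. Since $2D|\mathcal K|Qq^{-k/2}\le1/q$, (D.1) gives
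$$\frac{\Pr[R(h)=R]}{q^{-|V(\mathcal K)|}\Pr[\mathcal N]}\in[1-1/q,\,1].$$
Divide the two estimates. ∎

### D.3 Moving the output into the quotient

*Proof of Lemma D.2.* Let $R=(\Pi,\mathcal K,\lambda)$ be a tame valid record with real output. Join two faces of $\mathcal K$ when their distance in $\Omega$ is at most $2$. Let $C\subseteq G$ be the component containing the carriers, and let $C^+\supseteq C$ be the set of faces adjacent to $C$.

For $g\in G$, define $\iota_g:G\to Z\backslash G$ by $\iota_g(\omega)=Zg\omega$. This map is $z$-to-one and commutes with the right action, so it also maps vertices to vertices. Call $g$ *good* if $\iota_g$ is injective on $C^+$ and $\iota_g(C)$ is at distance more than $2$ from $\mathcal K$.

*Most $g$ are good.* Distinct faces $\omega,\omega'$ have the same image exactly when $g\omega\omega'^{-1}g^{-1}\in Z\setminus\{I\}$. By (C.1), this has probability at most $zq^{-k/5}$ for uniform $g$. Also, each $\iota_g(\omega)$ is uniform on $Z\backslash G$. So the fraction of $g$ that are not good is at most
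$$|C^+|^2zq^{-k/5}+|\mathcal K|^2D^2z/|G|\le1/q.$$

*The moved record.* For good $g$, define $R^g$ by replacing $C$ with $\iota_g(C)$ and carrying the labels along. We check that it is well defined and valid.

Every face containing the vertex $v_i(\iota_g(c))$, with $c\in C$, equals $\iota_g(cu)$ for some $u\in H_i$, and $cu\in C^+$. So $\iota_g$ is a bijection from $C^+$ onto the faces adjacent to $\iota_g(C)$. Injectivity also gives, for $\omega\in C^+$ and $c\in C$,
$$v_i(\iota_g(\omega))=v_i(\iota_g(c))\iff v_i(\omega)=v_i(c).$$
Neither before nor after the move is any face adjacent to both the moved part and the rest of $\mathcal K$. Thus the labels transfer consistently, the answers are unchanged, and applications of $(*)$ correspond one to one.

It follows that $R^g$ is valid and tame, has spurious output, and satisfies $\mathcal E$ exactly when $R$ does. It has the same patterns and the same number of vertices as $R$. By Lemma D.4,
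$$\Pr[R(h)=R^g]\ge(1-1/q)^2\Pr[R(h)=R].\tag{D.2}$$

*Counting preimages.* We claim that a given record $R'$ equals $R^g$ for at most $z|G|$ pairs $(R,g)$. Fix $g$. The set $C'=\iota_g(C)$ is determined by $R'$, as the component of its carriers. A chosen face of $C'$ has $z$ preimages. It suffices to show that the preimage lying in $C$ determines $C$, since $C$ then determines $R$.

Let $C_1,C_2$ be two candidates sharing a face $c$. Let $c_1\in C_1$ be within distance $2$ of $c$, and choose $\omega$ adjacent to both. Write $\omega=c_1u$ with $u$ in some $H_i$. Take $c_2\in C_2$ with $\iota_g(c_2)=\iota_g(c_1)$. Then $\omega$ and $c_2u$ lie in $C_2^+$ and have the same image. So they are equal, and $c_1=c_2\in C_2$. Connectivity and symmetry give $C_1=C_2$, proving the claim.

Finally, sum (D.2) over all tame real records satisfying $\mathcal E$ and all their good $g$:
$$z|G|\Pr[\mathcal E,\ \text{spurious}]\ge(1-1/q)^3|G|\Pr[\mathcal E,\ \text{real},\ \text{tame}].$$
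Lemma D.3 completes the proof. ∎

*Proof of Theorem D.1.* Let $s_m$ be the probability, over all labels and random bits, that the outputs in blocks $12k,\dots,m$ are all real. Set $s_{12k-1}=1$.

Apply Lemma D.2 to block $m$, with $\mathcal E$ the event that all earlier blocks are real. Once the other labels and the random bits are fixed, this event is determined by the answers in block $m$. Averaging gives
$$s_{m-1}-s_m\ge\frac{s_m-1/q}{2z_m},\qquad\text{and hence}\qquad s_m\le e^{-\varepsilon^2/(136m)}s_{m-1}+\frac1q.$$
For large $N$ we have $\sum_{m=12k}^N1/m\ge0.45\log N$.

If the algorithm succeeds and all records are tame, then every block is real. So its average success probability is at most $N^{-\varepsilon^2/303}+2N/q$. By Lemmas C.1 and C.2, some $(2,\varepsilon)$-instance has success probability at most
$$\frac{N^{-\varepsilon^2/303}+2N/q}{1-q^{-1/3}}\le N^{-\varepsilon^2/400},$$
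where we used $\varepsilon\ge1/N$ and $q\ge e^{N^4}$. ∎

## Appendix E. Arbitrary alphabets and the main theorem

**Theorem E.1.** *There is a universal $c>0$ with the following property. Let $n,q\ge2$, $0<\varepsilon\le1$ and $L=\min\{n,\log(nq)\}$. Every algorithm making at most $(nq)^{L^{1/11}}$ queries has error at least $1-L^{-c\varepsilon^2}$ on some $(6,\varepsilon)$-instance on $[q]^n$.*

To treat small alphabets, we encode each token by the position of a single $1$.

**The encoding.** Let $X\in[q]^{n}$ with $n\le\log q$, and put $M=q^2$. Let $\xi_i$ be fair bits and $c_i$ be uniform in $[M]$, all independent of each other and of $X$. Define
$$\tilde X_{i,a,c}=\mathbf 1\{\xi_i=1,\ X_i=a,\ c_i=c\},\qquad(i,a,c)\in[n]\times[q]\times[M].$$
Call the bits with first index $i$ *group $i$*. Let $\tilde p$ be the law of $\tilde X$ when $X\sim p$.

**Lemma E.2.** *If $(p,\hat p)$ is a $(2,\varepsilon)$-instance, then $C_P(\tilde p)\le6$. Moreover, $\tilde p$ has a denoiser with $\sup_t\mathrm{Err}_t\le4\varepsilon^2+O(n^3/q)$, each query to which is answered by a fixed rule from one query to $\hat p$.*

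*Proof. The Poincaré constant.* Apply Efron–Stein to $X$ and the pairs $(\xi_i,c_i)$, and then the Poincaré inequality to $X$. This gives
$$\operatorname{Var}f(\tilde X)\le3\sum_i\mathbb E\operatorname{Var}\big(f(\tilde X)\mid\text{bits outside group }i\big).$$
Given those bits, group $i$ is zero with probability $1/2$, and has its $1$ at position $\beta$ with some probability $\pi_\beta\le1/2$. Let $f_0$ and $f_\beta$ be the corresponding values of $f$. The conditional variance is at most $\sum_\beta\pi_\beta(f_\beta-f_0)^2$. Resampling bit $\beta$ contributes
$$\frac{\pi_\beta/2}{\pi_\beta+1/2}(f_\beta-f_0)^2\ge\frac{\pi_\beta}2(f_\beta-f_0)^2$$
to the sum in Definition 2.1. Hence $C_P(\tilde p)\le6$.

*The denoiser.* Suppose we predict bit $\beta=(i,a,c)$ from an observation $Y$ of the other bits, each visible with probability $\tau$. Let $S$ be the set of groups showing a $1$, and let $x_S$ be the symbols these reveal. Let $\varphi$ be the visible fraction of the other bits of group $i$. Write $W=(S,x_S,\varphi)$.

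If $i\in S$, the bit is $0$, and the denoiser says so. Otherwise,
$$\Pr[\tilde X_\beta=1\mid W]=\Phi(\alpha),\qquad\alpha=p_i(a\mid x_S),\qquad\Phi(\alpha)=\frac{\alpha/(2M)}{1-\frac\varphi2(1-\alpha/M)}.$$
The denoiser predicts $\Phi(\hat\alpha)$, where $\hat\alpha=\hat p_i(a\mid x_S)$. On inputs showing two $1$s in one group it returns fair bits.

The prediction depends only on $W$. Its expected KL loss is therefore the expected loss relative to $\Pr[\tilde X_\beta=\cdot\mid W]$, plus $I(\tilde X_\beta;Y\mid W)$.

*The first term.* Condition on $\varphi$ and on the symbols revealed by the other groups. Group $i$ has its $1$ at $\beta$, shows a $1$ elsewhere, or does neither. This three-valued outcome is the image of $\mathrm{Ber}(\alpha/M)$ under a channel that does not depend on $\alpha$. By the chain rule and data processing, the loss is at most
$$\mathrm{KL}\big(\mathrm{Ber}(\alpha/M)\,\|\,\mathrm{Ber}(\hat\alpha/M)\big)\le\frac2M\Big(\alpha\log\frac\alpha{\hat\alpha}-\alpha+\hat\alpha\Big).$$
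The inequality compares Bregman divergences, using $1/(s(1-s))\le2/s$ for $s\le1/2$.

Summing over $a$ and $c$ gives $2\,\mathrm{KL}(p_i\|\hat p_i)$. The set $S\setminus\{i\}$ contains each other group independently with probability $\tau/2$, independently of $X$. So the total contribution to (2.1) is at most $4\varepsilon^2$.

*The second term.* This vanishes when $i\in S$. Otherwise, let $\varphi_j(b)$ be the visible fraction of the $M$ bits $(j,b,\cdot)$. By Bayes' rule,
$$\Pr[\tilde X_\beta=1\mid Y]=\frac1{2M}\cdot\frac{\mathbb E_p\big[\mathbf 1\{X_i=a\}\prod_{j\notin S\cup\{i\}}(1-\varphi_j(X_j)/2)\,\big|\,X_S=x_S\big]}{\mathbb E_p\big[\prod_{j\notin S}(1-\varphi_j(X_j)/2)\,\big|\,X_S=x_S\big]}.$$
Write this as $r\,\Phi(\alpha)$, with $r=1$ if $\alpha=0$. Always $r\le2^n$. By Hoeffding's inequality, outside an event of probability $2nqe^{-2q}$, all the $\varphi_j(b)$ and $\varphi$ equal $\tau+O(q^{-1/2})$. In that case $r=1+O(nq^{-1/2})$.

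Since $\Phi(\alpha)\le\alpha/M\le1/2$, bounding KL by $\chi^2$ gives a loss of at most $2(r-1)^2\alpha/M$. Taking expectations and summing over $\beta$ gives $O(n^3/q)$. ∎

*Proof of Theorem E.1.* If $L$ is bounded by a constant, or if $\varepsilon<1/\log L$, then $1-L^{-c\varepsilon^2}=O(c\varepsilon)$. In this case Proposition F.1 below proves the claim for small $c$. So assume that $L$ is large and $\varepsilon\ge1/\log L$. Set $N=\lfloor L^{1/5}\rfloor$ and $k=\lfloor\sqrt N\rfloor$.

*Case $q\ge n$.* Here $\log q\ge L/2\ge N^4$ and $n\ge N^2$. The query budget is at most $q^{2L^{1/11}}<\lfloor q^{k/100}\rfloor$. Pad the instance of Appendix C with constant coordinates, predicted exactly. By Theorem D.1, on some instance the output lies in $\operatorname{supp}p$ with probability at most $N^{-\varepsilon^2/400}$.

*Case $q<n$.* Here $L\le2\log n$. Use Appendix C with alphabet size $q'=\lfloor n^{1/4}\rfloor\ge e^{N^4}$ and accuracy $\varepsilon/3$, and apply Lemma E.2. This gives a binary $(6,\varepsilon)$-instance of length at most $N^2q'^3\le n$. Pad it to length $n$ and regard the binary alphabet as a subset of $[q]$, giving fixed answers to queries that contain other symbols. The budget is again below $\lfloor q'^{k/100}\rfloor$.

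Decode a binary output into a partial assignment by reading the groups that contain exactly one $1$. For a true sample, this assignment succeeds except with probability at most $\sum_{m\ge12k}e^{-m/8}\le9e^{-k}$, by Hoeffding's inequality. By Theorem D.1, on some instance the algorithm's decoded output succeeds with probability at most $N^{-\varepsilon^2/3600}$. Its error is therefore at least
$$1-N^{-\varepsilon^2/3600}-9e^{-k}\ge1-N^{-\varepsilon^2/4000}.$$

In both cases the claim follows from $N\ge L^{1/6}$. ∎

## Appendix F. The information-theoretic lower bound

The following is a discrete version of the multi-scale construction in [GMRR26].

**Proposition F.1.** *Every algorithm, regardless of its number of queries, has error at least $c\min\{1,\varepsilon\sqrt{1+\log\min\{K,n\}}\}$ on some $(K,\varepsilon)$-instance on $[q]^n$, for a universal $c>0$.*

*Proof.* Let $J\ge0$ be the largest integer with $2\cdot16^J\le K$ and $2^{J+1}\le n$, or $J=0$ if there is none. Use independent binary blocks of lengths $m=1,2,4,\dots,2^J$, and pad with constants.

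For $m\ge2$, let $p^0$ spread mass $m^{-2}$ uniformly over the strings $1^a0^{m-a}$ with $0<a<m$, and split the remaining mass equally between $0^m$ and $1^m$. For $m=1$, let $p^0$ be a fair bit. Set
$$\phi=\mathbf 1_{\{1^m\}}-\mathbf 1_{\{0^m\}},\qquad\alpha=\varepsilon/2,\qquad p^\pm=(1\pm\alpha\phi)p^0.$$
The two targets use $p^+$ in every block or $p^-$ in every block. Their common denoiser is exact for $p^0$.

*Poincaré constants.* A single bit has constant $1$. For $m\ge2$, the support is a path with $m$ edges, and every point has mass at least $m^{-3}$. Cauchy–Schwarz along the path gives $C_P(p^\pm)\le2m^4\le K$.

*Score errors.* Let $\Psi(u)=(1+u)\log(1+u)-u$. Then
$$\mathrm{KL}(p_S^\pm\|p_S^0)=\mathbb E_{p^0}\Psi\big(\pm\alpha\,\mathbb E_{p^0}[\phi\mid X_S]\big),$$
and $\Psi''\le2$ on $[-1/2,1/2]$. Hence $\ell_1\le\alpha^2$, and
$$\sum_{j\ge2}\ell_j\le\alpha^2\max_i\mathbb E_{p^0}\operatorname{Var}_{p^0}(\phi\mid X_i)\le\alpha^2m^{-2},$$
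where the last step predicts $\phi$ by $2X_i-1$. By (2.2),
$$\mathrm{Err}_t\le\alpha^2\sum_{j\ge0}2^j\tau(1-\tau)^{2^j-1}+\alpha^2\sum_{j\ge1}2^{-j}\le3\alpha^2\le\varepsilon^2.$$

*Separation.* Map each block to $\phi$, replacing $0$ by a fair sign. The resulting signs are independent, with means at least $3\alpha/4$ under one target and at most $-3\alpha/4$ under the other. The standard estimate for biased coins shows that the targets are at total variation distance $\gtrsim\min\{1,\alpha\sqrt{J+1}\}$. An algorithm has the same output law on both, so it errs by at least half this distance on one of them. ∎

*Proof of Corollary 1.3.* The upper bound is Theorem B.1. The lower bound follows from Proposition F.1 and Theorem E.1, since $\log L=\Omega_a(\log n)$ and $1-L^{-c\varepsilon^2}\gtrsim\min\{1,\varepsilon^2\log L\}$. ∎
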